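# BEYOND THE KERNEL: A SINGLE-EDGE PROOF OF THE HIDDEN PATH COUPLING CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion model can generate different distributions under two reveal schedules that use every local prediction equally often. The main theorem of Anonymous (2027) says exactly when this is possible: two prefixes must disagree at a context where two continuations also disagree. Existing routes to the necessity of this condition establish, directly or in dual form, that tail switches generate all linear relations among reveal orders. We prove the full theorem without that fact, and without linear algebra or a recursive construction. When the condition fails, the likelihood of a sample under an order is determined by a single edge, the one at which the prefixes stop agreeing. Edge frequencies then determine the output law. The proof allows any number of positions, any finite alphabets and zero probabilities. It also gives two stability bounds whose constants do not depend on the sequence length.

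## 1 INTRODUCTION

A masked diffusion model builds a sample by filling positions in a randomly drawn order. Each order is a path through the lattice of revealed sets, and each edge of the path is one local prediction. The usual training loss is a sum along this path, so its average depends only on how often the schedule visits each edge. The likelihood of a sample is a product along the path, and its average can depend on more. For which predictors do edge frequencies nevertheless determine the output?

Anonymous (2027, Theorem 4) answers this question, and we take that answer as the main theorem of their paper. Exchanging the continuations of two orders that pass through the same revealed set preserves edge frequencies. It changes the output in proportion to a prefix discrepancy times a continuation discrepancy. The substantial part of the theorem is the converse: if no such exchange changes the output, then no two frequency-matched schedules have different outputs.

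The original proof of the converse decomposes an arbitrary difference of frequency-matched schedules into exchanges. We instead fix one sample and follow one order. Up to some edge, all ways of reaching the current revealed set give the same likelihood. After that edge they do not, so the hypothesis forces all ways of finishing to agree. That edge therefore determines the whole product.

**Contributions.**

(i) **We prove the criterion at full strength from two observations.** Orders through the same *exit* edge have the same likelihood, and an order of positive likelihood has exactly one exit. The complete proof is in Section 4 and invokes no earlier result.

(ii) **We show that the argument tolerates error.** It bounds the output difference when edge frequencies match only approximately, and when prefixes or continuations agree only approximately (Section 5).

The learning and path-moment theorems of Anonymous (2027) are separate results and are not treated here.

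## 2 Background and Motivation

Edge frequencies can determine the output even when individual orders disagree. If all conditionals come from one joint distribution, the chain rule makes every order generate it. Kim (2026) characterizes order invariance by adjacent swaps. Anonymous (2027, Appendix C.5) shows that invariance among frequency-matched schedules is strictly weaker, so it needs its own criterion.

Existing routes to that criterion pass through a theorem about all paths. Anonymous (2027, Appendix B.3) writes an integer relation among paths as two multisets and matches them by a nested iteration of suffix exchanges. A rational kernel basis then extends the conclusion to real relations. The same exchanges form a Markov basis in Csiszár (2009) and a Gröbner basis in Sturmfels & Welker (2012, Theorem 4.3). They also connect observationally equivalent random utility models (Caradonna & Turansick, 2024).

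The shortest earlier route we know is the dual one of Çela et al. (2025, Proposition 1 and Theorem 1). They show that a function on the source–sink paths of an acyclic graph is a sum of edge costs exactly when every exchange preserves its two-path total. Applied to each sample's likelihood, this gives the converse above. Following Hu & Sotirov (2021), they choose a tree of reference continuations. They then define costs recursively in a topological order, and these costs must be shown to be well defined and to reproduce the function. The argument can be shortened to a telescoping sum, which still requires the reference paths and cancellation among signed costs.

These arguments apply to arbitrary functions on paths, whereas the theorem concerns products of edge factors. We use the product form to remove the general step altogether. No reference path is chosen, no schedule is decomposed, and each likelihood is represented by one nonnegative term. We do not recover the spanning theorem, which is a tool in the original proof and is not part of the statement. Looking for one decisive edge on each path is similar in spirit to the uniqueness theorem of Turansick (2022), which excludes supported paths that merge and later split. There the aim is to recover the mass of each path. Here the edge determines a likelihood that many paths may share.

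## 3 What Edge Frequencies Record

How much of a schedule do its edge frequencies retain? We fix the setting of Anonymous (2027) and recall the answer.

**Definition 1 (Predictors and schedules).** There are $d\ge1$ positions, each with a finite alphabet. An *edge* $e=(S,i)$, with $i\in[d]\setminus S$, leads from $S$ to $S\cup\{i\}$. A *predictor* $q$ gives a probability law $q_i(\cdot\mid x_S)$ for every edge and every context $x_S$. These laws may have zeros and need not be mutually consistent. An order $\pi\in\mathfrak S_d$ is a path from $\varnothing$ to $[d]$, with edge set $E(\pi)$. A *schedule* is a probability law $\rho$ on orders.

The output laws and edge frequencies are

$$Q_\pi(x)=\prod_{(S,i)\in E(\pi)}q_i(x_i\mid x_S),\qquad Q_\rho=\sum_\pi\rho(\pi)Q_\pi,\qquad (T\rho)_e=\sum_{\pi:\,e\in E(\pi)}\rho(\pi). \tag{1}$$

The largest output difference between frequency-matched schedules is

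$$\mathrm{Gap}_T(q)=\max_{\rho,\sigma:\;T\rho=T\sigma}\mathrm{TV}(Q_\rho,Q_\sigma). \tag{2}$$

A *tail switch* at $S$ consists of orderings $a,a'$ of $S$ and orderings $b,b'$ of $S^c$. With $ab$ denoting concatenation, its two sides and its signed vector are

$$\rho_+=\tfrac12(\delta_{ab}+\delta_{a'b'}),\qquad \rho_-=\tfrac12(\delta_{ab'}+\delta_{a'b}),\qquad c=2(\rho_+-\rho_-). \tag{3}$$

Both sides use each of $a,a',b,b'$ with weight one half, so $T\rho_+=T\rho_-$.

**Proposition 2 (Dimension of the hidden space).** The linear map $T$ has $\dim\ker T=d!-d2^{d-1}+2^d-2$. It is injective on schedules exactly when $d\le3$.

This is Theorem 2 of Anonymous (2027); see also Sturmfels & Welker (2012, Theorem 4.1) and Chambers & Turansick (2025). Appendix A gives a short proof for completeness. The main argument does not use it.

## 4 When Edge Frequencies Determine Generation

Which predictors respond to the information that $T$ loses? For an ordering $a$ of $S$ and an ordering $b$ of $S^c$, split the product in Equation (1) at $S$:

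$$Q_{ab}(x)=A_a(x_S)\,K_b(x_{S^c}\mid x_S). \tag{4}$$

Here $A_a$ is the prefix law, $K_b$ is the continuation law, and empty products equal one. For a tail switch $c$, put

$$M_qc=Q_{ab}+Q_{a'b'}-Q_{ab'}-Q_{a'b},\qquad r_q(c)=\tfrac14\|M_qc\|_1=\mathrm{TV}(Q_{\rho_+},Q_{\rho_-}).$$

**Theorem 3 (Hidden path coupling criterion; Anonymous, 2027, Theorem 4).** Let $q$ be any predictor.

(a) Every tail switch and every complete assignment $x$ satisfy

$$(M_qc)(x)=[A_a(x_S)-A_{a'}(x_S)]\,[K_b(x_{S^c}\mid x_S)-K_{b'}(x_{S^c}\mid x_S)]. \tag{5}$$

(b) Suppose $\delta_{\rm pre}=\mathrm{TV}(A_a,A_{a'})>0$, and let $w_c=|A_a-A_{a'}|/(2\delta_{\rm pre})$. Then

$$r_q(c)=\delta_{\rm pre}\;\mathbb E_{x_S\sim w_c}\mathrm{TV}\big(K_b(\cdot\mid x_S),K_{b'}(\cdot\mid x_S)\big). \tag{6}$$

(c) $\mathrm{Gap}_T(q)>0$ if and only if some tail switch and some context $x_S$ satisfy

$$A_a(x_S)\ne A_{a'}(x_S)\quad\text{and}\quad K_b(\cdot\mid x_S)\ne K_{b'}(\cdot\mid x_S). \tag{7}$$

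### 4.1 The response of one switch

The direct calculations are the same as in the original proof.

*Proof of (a), (b) and sufficiency in (c).* Substituting Equation (4) into $M_qc$ gives (a). Take absolute values in (a) and sum over $x_{S^c}$. The result is $2\delta_{\rm pre}w_c(x_S)\cdot2\,\mathrm{TV}(K_b(\cdot\mid x_S),K_{b'}(\cdot\mid x_S))$. Summing over $x_S$ and dividing by four gives (b). If Equation (7) holds, then (a) is nonzero for some $x$. Thus $Q_{\rho_+}\ne Q_{\rho_-}$ although $T\rho_+=T\rho_-$. □

### 4.2 One edge determines the likelihood

*Proof of necessity in (c).* Suppose that Equation (7) never holds, and fix a complete assignment $x$. Call a proper subset $S\subsetneq[d]$ *settled* if $A_a(x_S)$ is the same for all orderings $a$ of $S$. All other sets, including $[d]$, are *unsettled*. An *exit* is an edge from a settled set to an unsettled set.

**Observation 1: all orders through an exit $e=(S,i)$ give $x$ the same likelihood.** Such an order has the form $a\,i\,b$, and its likelihood at $x$ is $A_a\cdot q_i(x_i\mid x_S)\cdot K_b$. The first factor does not depend on $a$, because $S$ is settled. If $S\cup\{i\}=[d]$, the last factor is one. Otherwise two orderings of $S\cup\{i\}$ disagree at $x$, so by hypothesis the last factor does not depend on $b$. Call the common likelihood $g_e(x)$.

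**Observation 2: an order with $Q_\pi(x)>0$ has exactly one exit.** It starts at the settled set $\varnothing$ and ends at the unsettled set $[d]$. It never steps from an unsettled $S$ to a settled $S\cup\{i\}$, because two unequal prefix likelihoods remain unequal when multiplied by $q_i(x_i\mid x_S)>0$.

Consequently, for every order $\pi$,

$$Q_\pi(x)=\sum_{\text{exits }e\in E(\pi)}g_e(x). \tag{8}$$

Indeed, every term equals $Q_\pi(x)$, and there is exactly one term unless $Q_\pi(x)=0$. Averaging over any schedule $\rho$ gives

$$Q_\rho(x)=\sum_{\text{exits }e}g_e(x)\,(T\rho)_e. \tag{9}$$

The exits and their values depend only on $q$ and $x$. Hence $T\rho=T\sigma$ implies $Q_\rho(x)=Q_\sigma(x)$ for every $x$, and $\mathrm{Gap}_T(q)=0$. □

This completes the proof of Theorem 3.

### 4.3 Both cases occur

**A positive gap for every $d\ge4$.** Take binary alphabets and make every conditional fair, except that $q_1(1\mid\varnothing)=q_3(1\mid x_{\{1,2\}})=3/4$. Use the prefixes $12$ and $21$, and the continuations $34$ and $43$, each followed by $5,\dots,d$. The prefix laws are at distance $1/4$, and so are the continuation laws in every context. By Equation (6), two schedules with equal edge frequencies have outputs at distance $1/16$.

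**A zero gap with order dependence.** In the binary example of Anonymous (2027, Appendix C.5), only the first prediction is biased. Let $d\ge2$, and take an assignment at which the numbers $q_j(x_j\mid\varnothing)$ are distinct. The settled sets are those of size at most one. The exits are the edges $(\{j\},i)$, with values $2^{1-d}q_j(x_j\mid\varnothing)$. Orders disagree at this assignment, but the second edge of an order determines its likelihood.

## 5 How the Argument Tolerates Error

What remains when the equalities hold only approximately? We first relax the matching of edge frequencies.

**Corollary 4 (Approximate frequency matching).** If $\mathrm{Gap}_T(q)=0$, then all schedules $\rho,\sigma$ satisfy

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le\tfrac12\|T\rho-T\sigma\|_1. \tag{10}$$

The reason is that each $g_e$ in Equation (9) is nonnegative and has total mass at most one (Appendix B.1). We next relax the agreement of prefixes and continuations.

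**Proposition 5 (Approximate agreement).** Let $\lambda,\kappa\ge1$. Suppose that, for every $x$ and $S$, at least one of the following holds:

- $A_a(x_S)\le\lambda A_{a'}(x_S)$ for all orderings $a,a'$ of $S$.
- $K_b(x_{S^c}\mid x_S)\le\kappa K_{b'}(x_{S^c}\mid x_S)$ for all orderings $b,b'$ of $S^c$.

Then $T\rho=T\sigma$ implies $Q_\rho(x)\le\lambda\kappa\,Q_\sigma(x)$ for every $x$, and

$$\mathrm{Gap}_T(q)\le1-\frac1{\lambda\kappa}. \tag{11}$$

An order incurs the error once, at its exit, so the bound does not grow with $d$ (Appendix B.2). The case $\lambda=\kappa=1$ is the necessity part of Theorem 3(c).

## 6 Conclusion

The hidden path coupling criterion can be proved without describing the hidden schedule space. If prefixes and continuations never disagree at the same context, every positive path likelihood is determined by one edge. Averaging gives an explicit formula for the output law in terms of edge frequencies, and the same edge controls the error when agreement is approximate.

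## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Counting the hidden directions

We prove Proposition 2 by the classical vertex-potential argument from network theory. Neither the formula nor this technique is new.

The kernel of $T^\top$ consists of the edge weights $w$ that sum to zero along every order. Let $\varphi$ be a real function on the subsets of $[d]$ with $\varphi(\varnothing)=\varphi([d])=0$. The weights

$$w_{(S,i)}=\varphi(S\cup\{i\})-\varphi(S)$$

lie in $\ker T^\top$ by telescoping, and they determine $\varphi$. Conversely, let $w\in\ker T^\top$. Any two orderings of a set $S$ have the same $w$-sum, because appending a common continuation brings both sums to zero. This common sum defines a function $\varphi(S)$ of the above kind whose differences are $w$.

Thus $\dim\ker T^\top=2^d-2$. There are $d2^{d-1}$ edges, so $\operatorname{rank}T=d2^{d-1}-2^d+2$, which gives the formula. The formula vanishes for $d=1,2,3$. For $d\ge4$, a tail switch at $\{1,2\}$ with $a\ne a'$ and $b\ne b'$ gives distinct schedules with equal edge frequencies. □

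## B Stability bounds

### B.1 Proof of approximate frequency matching

Since $\mathrm{Gap}_T(q)=0$, Theorem 3(c) shows that Equation (7) never holds, so Equation (9) applies. Set $g_e(x)=0$ when $e$ is not an exit for $x$. For each edge $e$, fix an order $\pi$ through it. Then $g_e(x)$ is either $0$ or $Q_\pi(x)$, so $g_e\ge0$ and $\sum_xg_e(x)\le1$. Therefore

$$2\,\mathrm{TV}(Q_\rho,Q_\sigma)\le\sum_e|(T\rho-T\sigma)_e|\sum_xg_e(x)\le\|T\rho-T\sigma\|_1.$$

This proves Corollary 4. □

### B.2 Proof of approximate agreement

Fix $x$. Now call a proper subset $S$ settled if $A_a(x_S)\le\lambda A_{a'}(x_S)$ for all its orderings $a,a'$. Define unsettled sets and exits as before. For an exit $e$, let $g_e$ be the smallest likelihood of $x$ among the orders through $e$.

At an exit $(S,i)$, the prefix likelihoods at $S$ are within a factor $\lambda$ of each other. The continuation likelihoods from $S\cup\{i\}$ are within a factor $\kappa$, either by hypothesis or because the continuation is empty. Every order $\pi$ through this exit therefore satisfies $g_e\le Q_\pi(x)\le\lambda\kappa\,g_e$.

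The empty set is settled, and an inequality $A_a>\lambda A_{a'}$ survives multiplication by a positive number. Hence an order of positive likelihood again has exactly one exit. On an order of likelihood zero, every exit has $g_e=0$. In both cases,

$$\sum_{\text{exits }e\in E(\pi)}g_e\;\le\;Q_\pi(x)\;\le\;\lambda\kappa\sum_{\text{exits }e\in E(\pi)}g_e.$$

If $T\rho=T\sigma$, averaging gives

$$Q_\rho(x)\le\lambda\kappa\sum_{\text{exits }e}g_e\,(T\rho)_e=\lambda\kappa\sum_{\text{exits }e}g_e\,(T\sigma)_e\le\lambda\kappa\,Q_\sigma(x).$$

Finally,

$$\mathrm{TV}(Q_\rho,Q_\sigma)=1-\sum_x\min\{Q_\rho(x),Q_\sigma(x)\}\le1-\frac1{\lambda\kappa}.$$

This proves Proposition 5. □
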